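# A Short Proof of the Model Inference Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Shapiro's incremental model inference algorithm identifies every *h*-easy model in the limit. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. The original proof shows that the conjectures approximate a canonical axiomatization, the source set of the model. We dispense with that set and with the approximation. The algorithm makes only finitely many corrections in its entire run, and a conjecture that is never corrected is right. The limiting conjecture and the exact number of corrections follow as a corollary.

## 1. Introduction.

The question studied here is the following:

> *A learner drops a hypothesis whenever experiments refute it, and admits larger hypotheses whenever some fact is left unexplained. Why should these local repairs ever end, and why should they end in a true theory?*

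For example, suppose the facts tell which of 0, s(0), s(s(0)), … are even. The learner may try even(X), or even(s(X)) ← even(X), and see each of them refuted. We want it to settle on true axioms that explain all the positive facts, such as even(0) and even(s(s(X))) ← even(X). The main theorem of [Shapiro 81], numbered 6.3 there, says that it does so whenever the model has an axiomatization whose derivations respect a given recursive bound.

### 1.1. Relation to Earlier Proofs.

The framework, the two algorithms below and the theorem are Shapiro's. His proof first establishes that the source set of the model is an axiomatization (his Theorem 5.8 and Corollary 5.10). It then compares this set with the source set of a marking (Lemmas 6.2 and 6.4), bounds the size parameter from above and from below (6.5 and 6.8), shows that every fact is read (6.6), and proves pointwise convergence (6.7).

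The ingredients we keep are also his: tracing a counterexample through a resolution tree (Lemma 4.2), the upper bound on the size parameter (6.5), the count of loop iterations spent on one fact (6.6), and the patching of finitely many exceptions (3.2, in the manner of [Blum & Blum 75]). Each is proved afresh below. The simplification comes from applying the count to the whole run and then appealing directly to admissibility, which makes the rest of the apparatus unnecessary.

Proving stabilization first and correctness second is the pattern of identification by enumeration [Gold 67]. As I recall it, [Shapiro 83] argues in this way for a different algorithm, restricted to Horn programs. Later accounts and variants of model inference include [Laird 86], [Arikawa et al. 92] and [Nienhuys-Cheng & de Wolf 97]. I know of no simpler proof of the full theorem than the one given here, but my line-by-line comparison is with [Shapiro 81] only.

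### 1.2. Overview of the Paper.

Section 2 collects the definitions. Section 3 verifies contradiction backtracing by means of one invariant. Section 4 states the inference algorithm and proves the theorem. No result of the works above is used.

## 2. Setting Up the Problem.

### 2.1. Facts and Easy Models.

A *sentence* of the first order language $L$ is a finite set of literals, read as a universally quantified disjunction and taken up to renaming of variables. The empty sentence $\Box$ is false. We fix decidable sets $L_o$ of *observational sentences* and $L_h$ of *hypotheses*, with $\Box\in L_o\subseteq L_h$, and an effective listing $\alpha_1,\alpha_2,\dots$ of $L_o$. The words *true* and *false* refer to the unknown model $M$.

For a finite set $T$, we write $T\vdash_n\alpha$ if resolution [Robinson 65] derives $\alpha$ from $T$ in at most $n$ steps. This relation is decidable. We write $T\vdash\alpha$ if it holds for some $n$.

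We also fix a total recursive function $h$. As in the patching argument of [Shapiro 81], quoting an axiom is counted as fitting within the bound:

$$\{\alpha_i\}\vdash_{h(i)}\alpha_i. \tag{1}$$

Section 5 explains why this convention loses no generality.

**Definition 2.1:** An *$L_o$-complete axiomatization* of $M$ is a set of true hypotheses that derives every true $\alpha_i$. The model is *$h$-easy* if it has a finite such axiomatization $T$ with $T\vdash_{h(i)}\alpha_i$ for all but finitely many true $\alpha_i$.

**Definition 2.2:** The pair $\langle L_o,L_h\rangle$ is *admissible* if the following holds in every model: a set of hypotheses whose observational consequences are exactly the true observational sentences is itself true.

A *fact* is an observational sentence paired with its truth value. An *enumeration of $M$* is an infinite sequence of facts in which every $\alpha_i$ appears. An algorithm *identifies $M$ in the limit* if, on each enumeration of $M$, its outputs are eventually all equal to one finite $L_o$-complete axiomatization of $M$.

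### 2.2. Refinements and Conjectures.

Each sentence has a natural number as its *size*, and each size is shared by only finitely many sentences. Thus $L_h(k)$, the set of hypotheses of size at most $k$, is finite.

A *refinement operator* $\rho$ assigns to each sentence $p$ a set $\rho(p)$ of consequences of $p$, all strictly larger than $p$. Those below any given size must be computable from $p$. We write $p\le q$ if $q$ is reached from $p$ by zero or more applications of $\rho$, and $p<q$ if in addition $p\ne q$. The relation $\le$ is reflexive and transitive, and $p<q$ implies $\mathit{size}(p)<\mathit{size}(q)$. For sets, $S\le T$ means that each $t\in T$ has some $p\in S$ with $p\le t$.

**Definition 2.3:** The operator $\rho$ is *complete for $L_h$* if $L_h=\{p\mid\Box\le p\}$. It is *conservative* if, for finite sets $S\le T$, $T\vdash_n\alpha$ implies $S\vdash_n\alpha$.

**Definition 2.4:** Given a number $k$ and a finite set of *marked* hypotheses, the *conjecture* is

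$$C=\{\,p\in L_h(k)\mid p\text{ is unmarked, and every hypothesis }q<p\text{ is marked}\,\}.$$

This is the set Shapiro denotes by $L_\rho^m(k)$. It is computable when $\rho$ is complete, because $L_h(k)$ and its ordering are obtained by applying $\rho$ repeatedly from $\Box$ and discarding sentences larger than $k$.

## 3. Tracing a Contradiction to a False Hypothesis.

A *refutation tree* is a finite binary tree of sentences with root $\Box$, in which each inner node $N$ is a resolvent of its left son $N^-$ and its right son $N^+$. If $\theta$ is the unifier and $P$ the unified atom resolved upon, the definition of a resolvent gives

$$N^-\theta\subseteq N\cup\{\neg P\},\qquad N^+\theta\subseteq N\cup\{P\}. \tag{2}$$

Backtracing walks down such a tree, using an oracle for the truth of ground atoms. Substitutions are composed from left to right.

**Algorithm 1: Contradiction Backtracing** (Shapiro's Algorithm 2).

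```
N := the root;  σ := the empty substitution.
while N is not a leaf do
    let P and θ be the atom and the unifier at N.
    choose τ so that Pστ is ground, and query Pστ.
    N := the left son if Pστ is true, the right son otherwise.
    σ := θστ.
output N.
```

**Lemma 3.1:** Algorithm 1 outputs a false leaf.

**Proof:** We show that *every literal of $N\sigma$ is ground and false* throughout the walk. At the root there are no literals. Suppose the claim holds at $N$, and let $N'$ be the son chosen. By (2), $N'\theta\subseteq N\cup\{\ell\}$, where $\ell$ is $\neg P$ for the left son and $P$ for the right. The son was chosen so that $\ell\sigma\tau$ is ground and false. Since $N\sigma$ is ground, $\tau$ leaves it unchanged, and so

$$N'\theta\sigma\tau\subseteq N\sigma\cup\{\ell\sigma\tau\}.$$

The claim therefore holds at $N'$. The walk ends at a leaf, which has a false instance and hence is false. ■

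A resolution derivation of $\alpha$ from $C$ is a refutation tree whose leaves are members of $C$ or complements of literals of $\alpha$. When $\alpha$ is false these complements are true.¹ Thus backtracing a derivation of a false $\alpha$ from $C$ returns a false member of $C$.

¹ In both pairs of languages studied in [Shapiro 81], $\alpha$ is ground. If $\alpha$ has variables, negating it replaces them by constants, which are read as names of elements at which $\alpha$ fails. As in the original, the call to backtracing presupposes that the oracle can answer the queries arising from the tree.

## 4. Identifying Easy Models in the Limit.

### 4.1. The Incremental Algorithm.

Below, $C$ always denotes the conjecture determined by the current $k$ and the current marks.

**Algorithm 2: Incremental Model Inference** (Shapiro's Algorithm 3).

```
k := 0;  S_true := {};  S_false := {□};  mark □.
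for n = 1, 2, 3, ... do
    read the nth fact <α,V> and put α in S_V.
    repeat
        while C ⊢_n α for some α in S_false do
            backtrace the derivation and mark the hypothesis returned.
        while C ⊬_h(i) α_i for some α_i in S_true do
            k := k + 1.
    until a pass enters neither while loop.
    output C.
```

**Theorem 4.1 (Shapiro):** Let $\langle L_o,L_h\rangle$ be admissible, and let $\rho$ be conservative and complete for $L_h$. Then Algorithm 2 identifies every $h$-easy model in the limit.

Call one execution of the body of either *while* loop a *correction*. We shall show that $k$ is bounded, that the corrections therefore stop, and that the conjecture left standing is right. One observation about Definition 2.4 is needed.

**Lemma 4.2:** If $t\in L_h(k)$ is unmarked, then $p\le t$ for some $p\in C$.

**Proof:** Among the unmarked hypotheses $p\le t$, of which $t$ is one, choose one of least size. Its size is at most $k$. Any hypothesis $q<p$ is smaller and satisfies $q\le t$, so it is marked. Hence $p\in C$. ■

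**Proof of Theorem 4.1:** Let $T$ witness that $M$ is $h$-easy, and let $E$ be the finite set of true $\alpha_i$ with $T\nvdash_{h(i)}\alpha_i$. Choose $K$ with $T\cup E\subseteq L_h(K)$, and run the algorithm on any enumeration of $M$.

*The value of $k$ never exceeds $K$.* By Lemma 3.1 only false sentences are marked, so no member of $T\cup E$ is ever marked. Whenever $k=K$, Lemma 4.2 therefore gives $C\le T$, and also $C\le\{\alpha_i\}$ for each $\alpha_i\in E$. By conservativeness and (1), $C\vdash_{h(i)}\alpha_i$ for every true $\alpha_i$. So the second loop cannot raise $k$ further.

*The corrections stop.* Each correction either raises $k$ or marks a previously unmarked member of $L_h(K)$. The whole run thus contains at most $K+|L_h(K)|$ corrections. A pass of the *repeat* loop with no correction ends that loop. Hence every fact is read and is followed by an output, and from some stage on the output is a fixed finite set $C^*$.

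*The set $C^*$ is right.* Fix $\alpha_i$. At every sufficiently late stage $n$, the fact about $\alpha_i$ has been read and both *while* conditions fail for $C^*$. If $\alpha_i$ is true, this gives $C^*\vdash\alpha_i$. If $\alpha_i$ is false, it gives $C^*\nvdash_n\alpha_i$ for all large $n$, that is, $C^*\nvdash\alpha_i$. So $C^*$ derives exactly the true observational sentences. By admissibility it is true, and is therefore an $L_o$-complete axiomatization of $M$. ■

### 4.2. Determining the Limit.

The original proof also describes the limit. That description, although not needed for the theorem, follows quickly from it.

**Corollary 4.3:** Under the assumptions of Theorem 4.1, let $M$ be $h$-easy. Let $K_0$ be the least number such that some set of true hypotheses in $L_h(K_0)$ derives every true $\alpha_i$ within $h(i)$ steps. Then on every enumeration of $M$:

1. The final value of $k$ is $K_0$.
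2. $C^*$ consists of the $\le$-minimal true members of $L_h(K_0)$.
3. There are exactly $K_0+f$ corrections, where $f$ is the number of nonempty false members of $L_h(K_0)$.

**Proof:** The set $C^*$ is true and derives every true $\alpha_i$ within $h(i)$ steps. So $K_0$ exists and is at most the final $k$. Conversely, in the proof above we may take $T$ to be a witness for $K_0$, with $E$ empty and $K=K_0$. This proves 1.

After the last correction, every unmarked member of $L_h(K_0)$ is a consequence of $C^*$ by Lemma 4.2, and hence is true. Every marked member is false. So the marked members of $L_h(K_0)$ are exactly its false members, and Definition 2.4 gives 2. Each mark other than that of $\Box$ took one correction, as did each increase of $k$, which gives 3. ■

## 5. Concluding Remarks.

**The limit need not be known in advance.** Its correctness is read off the exit conditions of the two loops. This is why the proof needs no source set of the model, no lower bound on $k$ and no pointwise convergence. It also avoids an awkward point in the original. The proof of Lemma 6.7 in [Shapiro 81] uses the $L_o$-completeness of the truncated source set, while Lemma 6.8 applies that lemma at a level where this completeness has not been established.

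**The convention on steps costs nothing.** However steps are counted, the proof needs only that each $\alpha_i\in E$ be derivable within $h(i)$ steps from some finite set $T_i$ of true hypotheses. One then uses $T_i$ in place of $\{\alpha_i\}$. This weaker condition is also necessary: if Algorithm 2 identifies $M$, its limit on an enumeration beginning with $\alpha_i$ is such a set.

**No particular refinement operator is involved.** The general operator proposed in [Shapiro 81] was later found to be incomplete [van der Laag & Nienhuys-Cheng 92]. This does not affect Theorem 4.1, in which completeness is an assumption.

## References

[Arikawa et al. 92] S. Arikawa, T. Shinohara and A. Yamamoto. Learning elementary formal systems. *Theoretical Computer Science* 95:97–113, 1992.

[Blum & Blum 75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28:125–155, 1975.

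[Gold 67] E. M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.

[Laird 86] P. D. Laird. Inductive inference by refinement. In *Proceedings of AAAI-86*, 1986.

[Nienhuys-Cheng & de Wolf 97] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming.* Lecture Notes in Computer Science 1228, Springer, 1997.

[Robinson 65] J. A. Robinson. A machine-oriented logic based on the resolution principle. *JACM* 12:23–41, 1965.

[Shapiro 81] E. Y. Shapiro. *Inductive Inference of Theories From Facts.* Research Report 192, Department of Computer Science, Yale University, February 1981.

[Shapiro 83] E. Y. Shapiro. *Algorithmic Program Debugging.* MIT Press, 1983.

[van der Laag & Nienhuys-Cheng 92] P. R. J. van der Laag and S.-H. Nienhuys-Cheng. *Subsumption and Refinement in Model Inference.* Report EUR-FEW-CS-92-07, Erasmus University Rotterdam, 1992.
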